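# Strategic Inference with Any Number of Private Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who probes a system before striking rarely stops at one probe. Miehling, Dong, Langbort and Başar introduced an attacker–defender game with private sampling and found its pure equilibria for one Bernoulli sample and a beta prior. We characterize all equilibria, pure and mixed, for any number $n$ of samples and any prior with a positive continuous density on $(0,1)$. For $n=1$ the solution is in closed form, which answers a question they left open. Above a critical capture cost, the attacker tosses a fair coin. Below it, the equilibrium is unique for all but finitely many costs, when the attacker's strategy is described by its response to each success count. For a fixed cost below the limit of these critical costs, the defender's choice switches $\Omega(n^{2/3})$ times as the true parameter varies. If the prior density is a polynomial, as for beta priors with integer parameters, then for almost every cost only finitely many $n$ admit a pure equilibrium.

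## I. INTRODUCTION

Reconnaissance gives an intruder noisy evidence about the value of a target. The operator of the system knows that value but does not see the evidence. The operator can still predict what the evidence is likely to say, so an intruder who follows its data is easy to intercept.

Miehling, Dong, Langbort and Başar [1] modeled this tension as a zero-sum game with two targets. With one sample, the pure equilibria are simple: the attacker either ignores the sample or follows it, and the defender uses at most one threshold. Two questions remain. How do the players behave when no pure equilibrium exists? And does the simple picture survive when the attacker collects more data? This paper addresses both.

### A. Background & Related Work

The closest result is [1, Lemma 2]. For one sample and a beta prior, it shows that there is at most one pure equilibrium and identifies the three parameter regions in which one exists. Mixed equilibria are left there as an open problem. We know of no later work that determines them or treats several samples.

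Single-crossing conditions yield monotone pure equilibria in many Bayesian games [2]. Liu, Vuong and Xu [3, Example 1] show that strong correlation between types can force an equilibrium to be non-monotone. In our setting we quantify this effect, with a number of reversals that grows with the amount of data. Kartik, Squintani and Tinn [4] limit the use of private information in constant-sum games. They assume type-independent payoffs and a completeness condition on the types, and both assumptions fail here.

Our tools come from approximation theory. The critical cost is an instance of duality in the Markov moment problem [5], and uniqueness rests on the zero counting used for Chebyshev systems [6]. The large-sample analysis uses a weighted energy estimate in the style of Agmon [7], together with polar forms [8], Hardy's convexity theorem [9] and Derriennic's eigenvalue formula [10]. The principle that a function without low frequencies must oscillate is classical; see [11]. Güntürk and Li [12] show that Bernstein polynomials with coefficients $\pm1$ approximate well. These polynomials correspond to our pure attacker strategies, for which we ask about exact optimality.

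### B. Contribution

For priors with a positive continuous density on $(0,1)$, Theorem 1 describes the equilibrium set for every $n$. Theorem 2 makes it explicit for $n=1$ and contains [1, Lemma 2]. Theorem 3 proves an $n^{2/3}$ lower bound on the number of switches, for fixed costs below the limiting critical cost. Theorem 4 shows, for polynomial densities, that pure equilibria eventually disappear at almost every cost.

## II. THE GAME MODEL

Target $a$ pays $R>0$ with probability $p$ and nothing otherwise. Target $b$ pays $\gamma R$, where $0<\gamma<1$. The parameter $p$ is drawn from a commonly known prior $\mu$. Throughout, $\mu$ has a density $\rho$ that is positive and continuous on $(0,1)$. Every beta prior qualifies.

The defender observes $p$. The attacker receives $n\ge1$ independent Bernoulli$(p)$ samples, and its type is the number $\theta$ of successes. Each player then selects a target, simultaneously. The attacker collects the reward of its target and pays $c>0$ if the selections coincide. The game is zero-sum.

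The order of the samples says nothing more about $p$ and could serve only as a randomizing device. We therefore let strategies depend on $\theta$ alone, except in the last assertion of Theorem 4.

### A. Subjective Payoffs & Costs

Given $p$, the attacker's expected payoff, which is also the defender's cost, is as follows.

| | defend $a$ | defend $b$ |
|---|---|---|
| **attack $a$** | $pR-c$ | $pR$ |
| **attack $b$** | $\gamma R$ | $\gamma R-c$ |

An attacker of type $k$ evaluates these entries under its posterior, whose mean we denote by $\bar p_k$. Only the ratio $\kappa=c/R$ matters, and we refer to $\kappa$ as the cost.

### B. Best Response Functions

Let $\sigma_A(a;k)$ and $\sigma_D(a;p)$ be the probabilities of selecting $a$. Defender strategies that agree almost everywhere are identified. Put
$$u_k=2\sigma_A(a;k)-1,\qquad y(p)=2\sigma_D(a;p)-1,$$
so that pure strategies take the values $\pm1$. With $B_{k,n}(p)=\binom nk p^k(1-p)^{n-k}$, define
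$$U=\sum_{k=0}^n u_kB_{k,n},\qquad f(p)=p-\gamma-\kappa y(p),\qquad g_k=\int B_{k,n}f\,d\mu .$$
Given $p$, target $a$ is attacked with probability $(1+U(p))/2$, and the gain from attacking $a$ rather than $b$ is $Rf(p)$. Also $g_k=\mathbb P(\theta=k)\,\mathbb E[f\mid\theta=k]$. Finally, write
$$\Lambda(u)=\int(p-\gamma)U\,d\mu,\qquad \|Q\|=\int|Q|\,d\mu .$$

**Lemma 1.** *A pair $(u,y)$ is an equilibrium if and only if*
$$u_kg_k=|g_k|\ \text{ for all }k,\qquad yU=|U|\ \text{ a.e.}\tag{1}$$
*The equilibria form a nonempty product set. The attacker's equilibrium strategies are the solutions of the concave program*
$$\max_{u\in[-1,1]^{n+1}}\ \Lambda(u)-\kappa\|U\|.\tag{2}$$

*Proof:* See Appendix A.

## III. PURE AND MIXED STRATEGY EQUILIBRIA

For nonempty $Z\subseteq\{0,\dots,n\}$, let $\mathcal P_Z$ be the span of $\{B_{k,n}:k\in Z\}$, and set
$$\kappa(Z)=\max\Big\{\int(p-\gamma)Q\,d\mu:\ Q\in\mathcal P_Z,\ \|Q\|=1\Big\}.$$
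The *critical cost* is $\kappa_n=\kappa(\{0,\dots,n\})$, where $Q$ ranges over polynomials of degree at most $n$. Let $\kappa_\infty=\max(\gamma,1-\gamma)$. A *switch* of a piecewise constant pure strategy $y$ is a point of $(0,1)$ where it changes sign.

**Theorem 1.** *The sequence $\kappa_n$ lies in $(0,\kappa_\infty)$, is nondecreasing, and tends to $\kappa_\infty$. For every $n\ge1$:*

1. *If $\kappa>\kappa_n$, the attacker's only equilibrium strategy is $\sigma_A\equiv1/2$. The defender's equilibrium strategies are those with $g_0=\dots=g_n=0$.*
2. *If $\kappa\le\kappa_n$, then (2) has a nonzero solution. The defender has exactly one equilibrium strategy, namely $y=\operatorname{sign}U$ for any such solution. It is pure and has $s\le n$ switches. The attacker's equilibrium strategies are the solutions of (1) for this $y$.*
3. *If $\kappa<\kappa_n$ and $\kappa$ is none of the finitely many numbers $\kappa(Z)$, the equilibrium is unique. The attacker then randomizes at no more than $s$ values of $\theta$.*

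*Proof:* See Appendix B.

For one sample, everything can be read off two posterior quantiles. For $k=0,1$, let $F_k$ be the distribution function of $p$ given $\theta=k$, and define $\tau_k$ by
$$F_k(\tau_k)=\frac12-\frac{\bar p_k-\gamma}{2\kappa}.$$
Take $\tau_k=0$ if the right side is at most $0$, and $\tau_k=1$ if it is at least $1$. Under a Beta$(\alpha_0,\beta_0)$ prior, $\tau_k$ is a quantile of Beta$(\alpha_0+k,\beta_0+1-k)$.

**Theorem 2.** *Let $n=1$ and $q_k=\sigma_A(a;k)$. The equilibria are exactly the following.*

1. *If $\bar p_0-\gamma\ge\kappa$, then $\sigma_D\equiv1$ and $q_0=q_1=1$, except that at equality $q_0$ may be any number in $[1/2,1]$.*
2. *If $\gamma-\bar p_1\ge\kappa$, then $\sigma_D\equiv0$ and $q_0=q_1=0$, except that at equality $q_1$ may be any number in $[0,1/2]$.*

*Suppose now that neither inequality holds.*

3. *If $\tau_1<\tau_0$, let $\tau$ be the point of $[\tau_1,\tau_0]$ closest to $1/2$. Then $\sigma_D(a;p)=\mathbb I\{p>\tau\}$ and*
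$$(q_0,q_1)=\begin{cases}\big(\frac{1-2\tau}{2-2\tau},\,1\big),&\tau\le1/2,\\[2pt] \big(0,\,\frac1{2\tau}\big),&\tau\ge1/2.\end{cases}\tag{3}$$
4. *If $\tau_1=\tau_0=\tau$, then $\sigma_D(a;p)=\mathbb I\{p>\tau\}$, and $(q_0,q_1)$ is any convex combination of (3) and $(1/2,1/2)$.*
5. *If $\tau_1>\tau_0$, then $q_0=q_1=1/2$, and $\sigma_D$ is any strategy with $\mathbb E[\sigma_D\mid\theta=k]=\frac12+\frac{\bar p_k-\gamma}{2\kappa}$ for $k=0,1$.*

*Proof:* See Appendix C.

### A. Equilibrium Discussion

The three regions of [1, Lemma 2] are case 1, case 2, and the region $\tau_1\le1/2\le\tau_0$. In the rest of case 3, the defender moves its threshold until one attacker type is indifferent. That type then randomizes so as to make the defender indifferent at the threshold.

Three samples already produce new behavior. Take the uniform prior, $\gamma=1/2$ and $y=\operatorname{sign}(p-1/2)$. Then
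$$\mathbb E[f\mid\theta=3]=\tfrac3{10}-\tfrac78\kappa,\qquad \mathbb E[f\mid\theta=2]=\tfrac1{10}-\tfrac38\kappa,$$
and the values for $\theta=0$ and $\theta=1$ are their respective negatives. The majority rule $u=(-1,-1,1,1)$ has $U=(2p-1)(1+2p-2p^2)$. The parity rule $u=(-1,1,-1,1)$ has $U=(2p-1)^3$. Both polynomials have sign $y$.

By (1), the majority rule is an equilibrium strategy for $\kappa\le4/15$, and the parity rule for $4/15\le\kappa\le12/35$. Inside the latter interval no $g_k$ vanishes, so the equilibrium is unique: the attacker chooses $a$ exactly when the number of successes is odd. At $\kappa=4/15$ there are two pure equilibria, so the exceptional costs in Theorem 1 cannot all be dropped.

Two pure equilibria cannot occur with fewer samples. They would share $y$, and hence $u_0=U(0)$ and $u_n=U(1)$, which settles $n=1$. For $n=2$, their polynomials would differ by $\pm4p(1-p)$ and so have no common zero in $(0,1)$. Then $y$ is constant and $u_0=u_2$. But $g_1=0$ and $f$ is strictly increasing, so $g_0<0<g_2$, contradicting (1).

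## IV. EQUILIBRIA WITH MANY SAMPLES

Call $\{p\in(0,1):|p-\gamma|<\kappa\}$ the *contested range*. If both players knew a value $p$ in this range, the attacker would toss a fair coin and the defender would randomize with $y=(p-\gamma)/\kappa$. With finitely many samples and $\kappa\le\kappa_n$, the defender never randomizes. The next theorem shows that it oscillates instead.

**Theorem 3.** *Fix $\mu$, $\gamma$ and $0<\kappa<\kappa_\infty$. Let $J$ be a compact interval of positive length in the contested range. There are $C,\eta>0$ such that, for all large $n$, every equilibrium has the following properties.*

1. *The defender's strategy is pure and has a switch in every subinterval of $J$ of length $Cn^{-2/3}$. In particular, it has $s\ge\eta n^{2/3}$ switches.*
2. *The sequence $\sigma_A(a;k)-1/2$, $k=0,\dots,n$, changes sign at least $s$ times.*
3. *Given any $p\in J$, the probability of an attack on $a$ is within $\exp(-\eta n^{1/3})$ of $1/2$.*

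*Proof:* See Appendices D and E.

**Theorem 4.** *Fix $\gamma$, and suppose that $\rho$ is a polynomial. Let $\Pi_n$ be the set of costs $\kappa>0$ at which the $n$-sample game has a pure equilibrium.*

1. *For each $\kappa_*>0$ there is $\eta>0$ such that $\Pi_n\cap[\kappa_*,\infty)$ has Lebesgue measure at most $\exp(-\eta n^{1/3})$ for all large $n$.*
2. *The costs that belong to infinitely many $\Pi_n$ form a set of Hausdorff dimension zero, and hence of measure zero.*

*Both statements remain true if pure strategies may depend on the order of the samples.*

*Proof:* See Appendix F.

### A. Equilibrium Discussion

One might expect a well-informed attacker to favor $a$ after many successes and $b$ after few. For costs below $\kappa_\infty$ and large $n$, Theorem 3 excludes this, along with every rule that has a bounded number of reversals.

The mechanism is as follows. In the contested range, the defender punishes any predictable bias by more than the bias can earn. This forces the bias $U$ and the incentives $g_k$ to be very small there. But $f$ stays away from zero on $J$, because the defender plays a pure strategy. Its averages $g_k$ can then be small only through rapid cancellation.

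This cancellation is delicate, so a given pure strategy is optimal only on a very short interval of costs. For polynomial densities, a counting argument shows that there are few such intervals.

## V. CONCLUDING REMARKS

We have described all equilibria of the private sampling game, in closed form for one sample and through a finite-dimensional concave program in general. At any fixed cost below $\kappa_\infty$, the threshold behavior found in [1] does not persist as data accumulate.

Two questions remain open. We have not shown that the exponent $2/3$ is optimal, since our only upper bound on the number of switches is $n$. We also do not know whether Theorem 4 holds for non-polynomial densities, such as beta densities with non-integer parameters.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

Given $p$, capture occurs with probability $(1+Uy)/2$. The attacker's expected payoff is therefore $\frac R2(\mathbb Ep+\gamma)-\frac c2+\frac R2\Phi(u,y)$, where
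$$\Phi(u,y)=\sum_k u_kg_k=\Lambda(u)-\kappa\int Uy\,d\mu .$$
Every value of $\theta$ has positive probability, so the equilibria are the saddle points of $\Phi$. Maximizing the first expression over $u$ and minimizing the second over $y$ gives (1).

The function $\Phi$ depends on $y$ only through the vector $(\int B_{k,n}y\,d\mu)_k$. This vector ranges over a convex compact set, by weak* compactness of the unit ball of $L^\infty$. The minimax theorem gives a saddle point. Saddle points form a product set whose first factor consists of the maximizers of $\min_y\Phi=\Lambda(u)-\kappa\|U\|$. ∎

### B. Proof of Theorem 1

The choice $Q\propto p-\gamma$ gives $\kappa_n>0$. Since $|p-\gamma|<\kappa_\infty$ a.e., we have $\kappa_n<\kappa_\infty$. The polynomial spaces are nested, which gives monotonicity. The choices $Q\propto p^n$ and $Q\propto-(1-p)^n$ give $\kappa_n\ge\max(\bar p_n-\gamma,\gamma-\bar p_0)$. This tends to $\kappa_\infty$ because $\mu$ has full support.

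**1)** If $\kappa>\kappa_n$, the objective in (2) is negative for every $u\ne0$. For $u=0$, condition (1) says that all $g_k$ vanish.

**2)** If $\kappa\le\kappa_n$, a small positive multiple of a polynomial attaining $\kappa_n$ is feasible in (2) and has nonnegative objective. Hence (2) has a nonzero solution. Its polynomial $U$ has at most $n$ zeros. By (1) and the product structure, every equilibrium strategy of the defender equals $\operatorname{sign}U$ a.e.

**3)** If $Q=\sum Q_kB_{k,n}\ne0$, then $Q(p)/(1-p)^n$ is a polynomial in $p/(1-p)$ with coefficients $\binom nkQ_k$. By Descartes' rule, the number of zeros of $Q$ in $(0,1)$, with multiplicity, is at most the number of sign changes of $(Q_k)$. In particular, a nonzero $Q\in\mathcal P_Z$ has at most $|Z|-1$ such zeros.

Let $Z_0=\{k:g_k=0\}$, and suppose that $Z_0$ contains a set $Z$ of size $s+1$. Some nonzero $W\in\mathcal P_Z$ vanishes at the $s$ switches. These zeros are simple, and $W$ has no others in $(0,1)$. We may therefore normalize $W$ so that $\operatorname{sign}W=y$ and $\|W\|=1$. Every $Q\in\mathcal P_Z$ satisfies $\int Qf\,d\mu=0$, so
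$$\int(p-\gamma)Q\,d\mu=\kappa\int yQ\,d\mu\le\kappa\|Q\|,$$
with equality at $W$. Thus $\kappa=\kappa(Z)$, which is excluded. Hence $|Z_0|\le s$.

Outside $Z_0$, condition (1) forces $u_k=\operatorname{sign}g_k$. If $Z_0$ is empty, this determines $u$. Otherwise, the polynomials of two equilibrium strategies differ by an element of $\mathcal P_{Z_0}$. Both vanish at every switch, so the difference has at least $s\ge|Z_0|$ zeros and must be zero. ∎

### C. Proof of Theorem 2

The likelihood ratio between the two posteriors is strictly increasing. Hence $\mathbb E[\phi\mid\theta=1]>\mathbb E[\phi\mid\theta=0]$ for every bounded strictly increasing $\phi$. In particular, $\bar p_1>\bar p_0$.

**Cases 1 and 2.** In case 1, the strategy $y\equiv1$ gives $g_0\ge0$ and $g_1>0$. It therefore forms an equilibrium with $u=(1,1)$, and by Theorem 1 it is the defender's only equilibrium strategy. Condition (1) now requires $u_1=1$ and $u_0\ge0$, with $u_0=1$ unless $g_0=0$. Case 2 is symmetric.

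In the remaining cases, $\tau_0>0$ and $\tau_1<1$. If $y=\operatorname{sign}(p-\tau)$ with $0<\tau<1$, then $\mathbb E[f\mid\theta=k]=\bar p_k-\gamma-\kappa(1-2F_k(\tau))$. Consequently,
$$\operatorname{sign}g_k=\operatorname{sign}(\tau-\tau_k).\tag{4}$$

**Cases 3 and 4.** If $\tau<1/2$ then $\tau=\tau_0$, and if $\tau>1/2$ then $\tau=\tau_1$. So $0<\tau<1$. Formula (3) corresponds to
$$u^*=\frac{(-\tau,\,1-\tau)}{\max(\tau,1-\tau)},\qquad U^*=\frac{p-\tau}{\max(\tau,1-\tau)}.$$
By (4), $g_0\le0\le g_1$, and $g_k=0$ whenever $|u_k^*|<1$. Thus (1) holds, and $y$ is unique by Theorem 1.

The second condition in (1) holds exactly for $u=tu^*$ with $0\le t\le1$. In case 3 some $g_k$ is nonzero, which forces $t=1$. In case 4 both vanish, so every $t$ is allowed.

**Case 5.** Suppose an equilibrium has $U\ne0$. Since $U$ is affine, there are four possibilities.

- If $U\ge0$, then $y\equiv1$ and $g_0<0$. This gives $U(0)=u_0=-1$, a contradiction.
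- The case $U\le0$ is symmetric.
- If $u_0>0>u_1$, then $y$ is nonincreasing and $f$ is strictly increasing. This contradicts $g_0\ge0\ge g_1$.
- If $u_0<0<u_1$, then $g_0\le0\le g_1$. By (4), the zero $\tau$ of $U$ satisfies $\tau_1\le\tau\le\tau_0$, a contradiction.

Hence $u=0$, and (1) reduces to $g_0=g_1=0$, which is the stated condition on $\sigma_D$. ∎

### D. A Localization Lemma

**Lemma 2.** *Let $I\subset(0,1)$ be a compact interval, let $J$ be a compact subset of its interior, and let $\delta>0$. There are $\eta>0$ and $n_0$, depending only on $\mu,I,J,\delta$, with the following property. For $n\ge n_0$ and $x\in J$, there is a polynomial $w$ of degree $m\le n^{1/3}$, independent of $\kappa$, such that:*

*(a) On $[0,1]$ we have $0\le w\le1$. Moreover, $w\ge1/2$ where $|p-x|\le n^{-1/3}$, and $w\le e^{-\eta n^{1/3}}$ on $[0,1]\setminus I$.*

*(b) If $\kappa\le1$ and $|p-\gamma|\le\kappa-\delta$ on $I$, then every equilibrium satisfies*
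$$\int_0^1w|U|\,dp\le e^{-\eta n^{1/3}},\tag{5}$$
*and, for every $K=\sum_jK_jB_{j,n-m}$,*
$$\Big|\int wKf\,d\mu\Big|\le e^{-\eta n^{1/3}}\max_j|K_j|.\tag{6}$$

*Proof.* Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho$ on $I$. A constant $\varepsilon\in(0,1/2]$ will be chosen in Step 5. Throughout, $n$ is large in terms of $\varepsilon,\mu,I,J,\delta$.

**Step 1: the weight.** Put $m=\lfloor\varepsilon n^{1/3}\rfloor$, $\nu=\lfloor mx\rfloor$ and $x'=\nu/m\in(0,1)$. Define
$$w(p)=\Big(\frac p{x'}\Big)^{\nu}\Big(\frac{1-p}{1-x'}\Big)^{m-\nu}=e^{-mD(x'\|p)},$$
where $D$ is the binary relative entropy. We have $|x-x'|\le1/m$ and the standard bounds
$$2(p-x')^2\le D(x'\|p)\le\frac{(p-x')^2}{p(1-p)}.$$
They show that $0\le w\le1$, that $w\ge1/2$ for $|p-x|\le1/m$, and that
$$\omega:=\sup_{[0,1]\setminus I}w\le e^{-md_0^2/2},\qquad d_0=\operatorname{dist}(J,[0,1]\setminus I).$$
This gives (a) once $\varepsilon$ is fixed. The inequality between arithmetic and geometric means also gives, for complex $z$,
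$$|w(z)|\le(|z|+|1-z|)^m.\tag{7}$$

**Step 2: the equilibrium conditions.** There are numbers $\psi_j>0$ with $wB_{j,n-m}=\psi_jB_{j+\nu,n}$. Set
$$\widetilde U=\sum_{j=0}^{n-m}u_{j+\nu}B_{j,n-m},\qquad \Gamma=\sum_{j=0}^{n-m}\psi_j|g_{j+\nu}|.$$
For every $K$ as in (b),
$$\Big|\int wKf\,d\mu\Big|=\Big|\sum_j K_j\psi_jg_{j+\nu}\Big|\le\Gamma\max_j|K_j|.\tag{8}$$
The first condition in (1) gives $\Gamma=\int w\widetilde Uf\,d\mu$. The second gives $Uf=(p-\gamma)U-\kappa|U|\le-\delta|U|$ a.e. on $I$. On all of $[0,1]$ we have $|f|\le2$ and $|\widetilde U|\le1$. Writing $X=\int_Iw|U|\,dp$, we obtain
$$\Gamma+\delta\rho_-X\le2\rho_+\int_Iw|\widetilde U-U|\,dp+2\omega.\tag{9}$$

**Step 3: comparing $\widetilde U$ with $U$.** Let $\mathcal U(t_1,\dots,t_n)=\mathbb E\,u_{\xi_1+\dots+\xi_n}$, where the $\xi_j$ are independent Bernoulli$(t_j)$ variables. This is the polar form of $U$. It is symmetric and affine in each variable, and $U(p)=\mathcal U(p,\dots,p)$. Hence its mixed derivative in $j$ distinct variables at $(p,\dots,p)$ equals $U^{(j)}(p)\,(n-j)!/n!$.

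Replacing $\nu$ of the arguments $p$ by $1$, and another $m-\nu$ by $0$, produces $\widetilde U(p)$. Taylor expansion in these $m$ arguments gives
$$|\widetilde U(p)-U(p)|\le\sum_{j=1}^m\binom mj\frac{(n-j)!}{n!}|U^{(j)}(p)|\le\sum_{j\ge1}\Big(\frac mn\Big)^j\frac{|U^{(j)}(p)|}{j!}.$$

Let $r=n^{-2/3}$, and let $M(p)$ be the area average of $|U|$ over the complex disc of center $p$ and radius $r$. Cauchy's formula, averaged over radii, gives
$$\frac{|U^{(j)}(p)|}{j!}\le\frac{j+2}2\,r^{-j}M(p).$$
Since $m/(nr)\le\varepsilon\le1/2$, summation yields $|\widetilde U(p)-U(p)|\le4\varepsilon M(p)$.

Because $mr\to0$, we have $w(p)\le2|w(z)|$ whenever $p\in I$ and $|z-p|\le r$. For each $z$, the real centers $p$ with $|z-p|\le r$ form a set of length at most $2r$. Let $\mathcal N$ be the complex $r$-neighborhood of $I$, and let $dA$ denote area. Fubini's theorem gives
$$\int_Iw|\widetilde U-U|\,dp\le\frac{16\varepsilon}{\pi r}\int_{\mathcal N}|wU|\,dA.\tag{10}$$

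**Step 4: returning to the real line.** Put
$$H=\int_0^1w|U|\,dp,\qquad H_*=\max\big(H,e^{-n^{1/3}}\big).$$
Substitute $z=\sin^2(\zeta/2)$ with $\zeta=\varphi+it$, and define
$$P(\zeta)=w(z)U(z)\frac{dz}{d\zeta},\qquad h(t)=\int_0^{2\pi}|P(\varphi+it)|\,d\varphi.$$
Then $P$ is a real trigonometric polynomial, $h$ is even, and $h(0)=2H$.

The substitution is conformal on the strip $0<\varphi<\pi$. The preimage of $\mathcal N$ in this strip lies in $|t|\le C_1r$, where $C_1$ depends only on $I$. There $|dz/d\zeta|\le1$, so
$$\int_{\mathcal N}|wU|\,dA\le2\int_0^{C_1r}h(t)\,dt.\tag{11}$$

We have $|z|+|1-z|=\cosh t$ and $|dz/d\zeta|\le\frac12\cosh t$. Since $|u_k|\le1$, also $|U(z)|\le\cosh^nt$. Together with (7), this gives
$$h(t)\le\pi\cosh^{n+m+1}t\le\pi e^{nt^2}.$$
At $t_1=n^{-1/3}$, therefore, $h(t_1)\le\pi e^{n^{1/3}}\le 2H_*\cdot2e^{2n^{1/3}}$.

Hardy's theorem [9] states that the logarithm of the mean modulus of a nonzero analytic function, on circles about the origin, is convex in the logarithm of the radius. Up to a power of $e^{i\zeta}$, $P$ is a polynomial in $e^{i\zeta}$. So either $h\equiv0$ or $\log h$ is convex. For $0\le t\le C_1r$ we have $t/t_1\le C_1n^{-1/3}\le1$, and hence
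$$h(t)\le2H_*\big(2e^{2n^{1/3}}\big)^{t/t_1}\le4e^{2C_1}H_*.$$
Combining this with (10) and (11), we get
$$\int_Iw|\widetilde U-U|\,dp\le C_2\varepsilon H_*,\qquad C_2=\tfrac{128}{\pi}C_1e^{2C_1}.\tag{12}$$

**Step 5: conclusion.** The constant $C_2$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $2\rho_+C_2\varepsilon\le\delta\rho_-/2$. Since $H_*\le X+\omega+e^{-n^{1/3}}$, inequalities (9) and (12) give
$$\Gamma+\tfrac12\delta\rho_-X\le\big(2+\tfrac12\delta\rho_-\big)\big(\omega+e^{-n^{1/3}}\big).$$
By Step 1, the quantities $\omega$, $\Gamma$ and $H\le X+\omega$ are all at most $e^{-\eta n^{1/3}}$ for a suitable $\eta>0$ and all large $n$. This proves (5), and (6) follows from (8). ∎

### E. Proof of Theorem 3

We first bound the Bernstein coefficients of a polynomial of low degree.

**Lemma 3.** *If $K=\sum_jK_jB_{j,N}$ has degree $d\le N/2$ and $|K|\le1$ on $[0,1]$, then*
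$$\max_j|K_j|\le\sqrt{N+1}\;e^{2d(d+1)/N}.$$

*Proof.* Consider the operator $\mathcal MF=(N+1)\sum_jB_{j,N}\int_0^1FB_{j,N}\,dp$. By [10], the Legendre polynomial on $[0,1]$ of degree $k\le N$ is an eigenfunction of $\mathcal M$, with eigenvalue
$$\lambda_k=\frac{N!\,(N+1)!}{(N-k)!\,(N+k+1)!}=\prod_{j=1}^k\frac{N+1-j}{N+1+j}.$$
By orthogonality, $K=\mathcal MF$ for some $F$ with $\|F\|_{L^2[0,1]}\le1/\lambda_d\le e^{2d(d+1)/N}$. Then $K_j=(N+1)\int_0^1 FB_{j,N}\,dp$. The claim follows from the Cauchy–Schwarz inequality and $\int_0^1 B_{j,N}^2\,dp\le1/(N+1)$. ∎

Choose a compact interval $I$ in the contested range with $J$ in its interior. Lemma 2 applies with some $\delta\in(0,1)$. Let $\eta$ be its constant, which we decrease at the end if necessary. For large $n$ we have $\kappa<\kappa_n$, so $y$ is pure with finitely many switches.

**1)** Let $l$ be the largest odd integer not exceeding $\sqrt{\eta/32}\;n^{2/3}$. For $x\in J$, define the Fejér-type kernel
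$$K(p)=\Big(\frac{T_l(p-x)}{l\,(p-x)}\Big)^2,$$
where $T_l$ is the Chebyshev polynomial. Since $l$ is odd, $K$ is a polynomial of degree $2l-2$, and $|T_l(\sin\varphi)|=|\sin l\varphi|$. It follows that, on $[0,1]$,
$$0\le K\le\min\Big(1,\frac1{l^2(p-x)^2}\Big),\qquad K\ge\frac4{\pi^2}\ \text{ for }|p-x|\le\frac1l.$$
Apply Lemma 3 with $N=n-m\ge n/2$. Its exponent is at most $16l^2/n\le\eta n^{1/3}/2$. So (6) gives
$$\Big|\int wKf\,d\mu\Big|\le\sqrt{n+1}\;e^{-\eta n^{1/3}/2}.\tag{13}$$

Let $L=2\pi^2\rho_+/(\delta\rho_-)>1$. For large $n$, the interval $E=[x-L/l,\,x+L/l]$ lies in $I$. Suppose that $y$ is a.e. constant on $E$. Then $f$ has constant sign on $E$, and $|f|\ge\delta$ there. Using Lemma 2(a), the contributions to $\int wKf\,d\mu$ are bounded in absolute value as follows:

- $E$ contributes at least $\delta\rho_-\cdot\frac12\cdot\frac4{\pi^2}\cdot\frac2l=\frac{4\delta\rho_-}{\pi^2l}$.
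- $I\setminus E$ contributes at most $2\rho_+\cdot\frac2{Ll}=\frac{2\delta\rho_-}{\pi^2l}$.
- $[0,1]\setminus I$ contributes at most $2e^{-\eta n^{1/3}}$.

Hence
$$\Big|\int wKf\,d\mu\Big|\ge\frac{2\delta\rho_-}{\pi^2l}-2e^{-\eta n^{1/3}}.$$
This contradicts (13) for large $n$, uniformly in $x\in J$. So every such $E$ has a switch in its interior. Since $|E|=O(n^{-2/3})$, part 1 follows.

**2)** The nonzero polynomial $U$ vanishes at all $s$ switches; here $U\ne0$ because $\kappa<\kappa_n$ makes the value of (2) positive. By Descartes' rule, as in Appendix B, the sequence $(u_k)$ changes sign at least $s$ times.

**3)** Let $x\in J$ and $v=|U(x)|\le1$. Since $|U'|\le2n$ on $[0,1]$, we have $|U|\ge v/2$ within distance $v/(4n)$ of $x$. Also $w\ge1/2$ there. By (5), $v^2/(8n)\le e^{-\eta n^{1/3}}$. This gives the claim with a smaller $\eta$. ∎

### F. Proof of Theorem 4

**Step 1: few values of $\Lambda$.** Write $\Lambda(u)=\sum_k\ell_ku_k$, where $\ell_k=\int(p-\gamma)B_{k,n}\,d\mu$. Let $d=\deg\rho$. Since
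$$\int_0^1p^jB_{k,n}\,dp=\frac{(k+1)\cdots(k+j)}{(n+1)\cdots(n+j+1)},$$
$\ell_k$ is a polynomial in $k$ of degree at most $d+1$. For $u\in\{\pm1\}^{n+1}$, the value $\Lambda(u)$ is therefore determined by the integers $\sum_ku_kk^j$, $0\le j\le d+1$. Each has absolute value at most $(n+1)^{d+2}$. So the size of $\mathcal V_n=\Lambda(\{\pm1\}^{n+1})$ is bounded by a polynomial in $n$.

**Step 2: each value confines the cost.** Fix $\kappa_*>0$. For real $v$, let $S_n(v)$ be the set of costs $\kappa\ge\kappa_*$ at which (2) has a nonzero solution $u$ with $\Lambda(u)=v$. By Theorem 1, these costs are less than $1$.

Let $\kappa<\kappa'$ lie in $S_n(v)$, with corresponding solutions $u$ and $u'$, whose polynomials we denote by $U$ and $\widehat U$. Optimality at $\kappa$ gives $\|U\|\le\|\widehat U\|$, and optimality at $\kappa'$ gives the reverse inequality. So $u$ solves (2) at both costs. With $y=\operatorname{sign}U$, the pair $(u,y)$ is an equilibrium at both.

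Apply Lemma 2 with $J=\{\gamma\}$, $\delta=\kappa_*/2$, and an interval $I$ around $\gamma$ on which $|p-\gamma|\le\kappa_*/2$. Take $K=p-\gamma$, whose Bernstein coefficients $j/(n-m)-\gamma$ lie in $[-1,1]$. Put
$$G=\int w\,(p-\gamma)^2\,d\mu,\qquad Y=\int w\,(p-\gamma)\,y\,d\mu.$$
By (6), both $|G-\kappa Y|$ and $|G-\kappa'Y|$ are at most $e^{-\eta n^{1/3}}$. Therefore
$$(\kappa'-\kappa)G=\kappa'(G-\kappa Y)-\kappa(G-\kappa'Y)\le2e^{-\eta n^{1/3}}.$$
Lemma 2(a) gives $G\ge\rho_-/(3n)$. Hence, uniformly in $v$ and for all large $n$,
$$\operatorname{diam}S_n(v)\le\Delta_n:=\frac{6n}{\rho_-}\,e^{-\eta n^{1/3}}.$$

**Step 3: covering.** The set $\Pi_n\cap[\kappa_*,\infty)$ lies in $\bigcup_{v\in\mathcal V_n}S_n(v)$. It is thus covered by $|\mathcal V_n|$ intervals of length $\Delta_n$. This proves part 1, with a smaller $\eta$.

For every $t>0$, the series $\sum_n|\mathcal V_n|\Delta_n^t$ converges. So the costs $\kappa\ge\kappa_*$ that are covered for infinitely many $n$ have zero $t$-dimensional Hausdorff measure. Taking the union over $\kappa_*=1,1/2,1/3,\dots$ proves part 2.

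**Step 4: strategies that use the order.** Given a pure strategy on $\{0,1\}^n$ with values $\pm1$, let $u_k$ be its average over the sequences with $k$ successes. These sequences are equally likely and induce the same posterior. An equilibrium therefore yields a pair $(u,y)$ satisfying (1). Only finitely many vectors $u$ arise in this way, and each is nonzero because $u_0=\pm1$.

The vectors that solve (2) at just one cost contribute finitely many points to $\Pi_n$. Suppose instead that $u$ solves (2) at two costs. The defender plays $y=\operatorname{sign}U$ at both. If $|u_k|<1$, then $g_k=\ell_k-\kappa\int B_{k,n}y\,d\mu$ vanishes at both costs, so $\ell_k=0$. Replacing every such $u_k$ by $1$ leaves $\Lambda(u)$ unchanged, and thus $\Lambda(u)\in\mathcal V_n$.

The covering in Step 3 therefore misses only finitely many costs for each $n$. Adding a countable set affects neither conclusion. ∎
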